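\documentclass[conference, onecolumn, letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools, hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\sys}[1]{\mathsf{#1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CE}{C_{\mathrm{E}}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Finite-Dimensional Quantum Reverse Shannon Theorem follows from a Single-Letter Optimality Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With free entanglement, the rate of classical communication needed to simulate a finite-dimensional quantum channel equals its entanglement-assisted capacity.
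We give an elementary and self-contained proof of this theorem, for worst-case inputs and any fixed fidelity strictly between zero and one.
The protocol is built from a single input state of a single channel use, and the proof needs no minimax theorem, de~Finetti reduction, smooth entropies or additivity theorem.
\end{abstract}

\section{Introduction}
We study how many classical bits Alice must send to Bob, given unlimited shared entanglement, to reproduce $n$ uses of a finite-dimensional quantum channel on every input.
By the \emph{quantum reverse Shannon theorem}~\cite{BSST,BDHSW}, the optimal rate is the entanglement-assisted capacity.
The main obstacle in proving it is that the input may be entangled across the $n$ uses.
This was first overcome with Schur--Weyl duality~\cite{BDHSW} and with the de~Finetti reduction~\cite{BCR}.
Cao, Jain and Tomamichel~\cite{CJT} found a shorter route through a minimax theorem, and Gour~\cite{Gour} gave a streamlined proof along similar lines.

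These short proofs, however, rest on substantial earlier results.
After the minimax step they call on one-shot state splitting~\cite{ADJ}, on inequalities between smooth and R\'enyi divergences, on continuity in the R\'enyi parameter, and on the additivity of the sandwiched R\'enyi mutual information of channels.
The last of these is what controls entangled inputs, and it was derived in~\cite{GW} from the multiplicativity of completely bounded norms~\cite{DJKR}.
Recently, Berta and Cheng~\cite{BC} replaced state splitting by an explicit measurement and determined the second-order term, while Lin, Li and Li~\cite{LLL} determined the strong converse exponent.
Both results go beyond the theorem considered here.
The first uses semidefinite duality and a Gaussian comparison over symmetric $n$-letter states.
The second uses minimax, Schur--Weyl duality and R\'enyi additivity.

In this paper, we avoid optimizing over $n$-letter inputs altogether.
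We take one nearly optimal input for one channel use, and set a derivative to zero.
This bounds the operator norm of a tilted Stinespring isometry (Lemma~\ref{lem:tilt}).
Entangled inputs are then handled by the identity $\norm{X^{\otimes n}}=\norm{X}^n$, which lets us delete the spectral blocks of the $n$-fold isometry that are expensive to simulate (Lemma~\ref{lem:cut}).
A square-root measurement implements the rest.
Besides linear algebra and calculus, the whole proof uses only Stinespring's dilation, the monotonicity of fidelity under channels, and the weak law of large numbers.
Even strong subadditivity is not needed.

The contribution is the route through Lemmas~\ref{lem:tilt} and~\ref{lem:cut}, which is new to our knowledge, although its ingredients have precedents.
The optimality condition is a quantum form of the Kuhn--Tucker condition for capacity~\cite{Gallager}, and the same gradient drives the algorithms of~\cite{RISB}.
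Counting the distinct eigenvalues of a tensor power is a device from hypothesis testing~\cite{HP}.
The $n$-fold isometry is split into polynomially many Schur--Weyl blocks in~\cite{BDHSW,LLL}, and is approximated in operator norm in~\cite{GJL,WY,BC}.
The eigenvalue ratio by which we sort the blocks is the likelihood ratio of~\cite[Sec.~3.2]{BC}.
Our one-shot protocol is a variant of~\cite[Lemma~3]{BC}, and our converse is standard; both are proved in full.

Section~\ref{sec:setup} defines the task and a norm that measures the cost of simulation.
Section~\ref{sec:oneshot} proves a one-shot achievability bound and a one-shot converse.
Section~\ref{sec:first} passes to $n$ copies and arrives at the reverse Shannon theorem, Theorem~\ref{thm:main}.
An appendix, not needed for the theorem, recovers the one-shot bounds of~\cite{CJT}.

\section{Quantum Channel Simulation and Stinespring Isometries}\label{sec:setup}
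All systems are finite-dimensional, logarithms are natural, and $\norm{\cdot}$ is the operator norm.
We identify a system with its Hilbert space and often omit identity factors.

Let $\N$ be a channel from $\sys{A}$ to $\sys{B}$.
A \emph{protocol with alphabet size $M$} consists of
\begin{itemize}
\item a pure state $\varphi_{\sys{K'K}}$, of which Alice holds $\sys{K}'$ and Bob holds $\sys{K}\cong\sys{K}'$;
\item a POVM $\{E_m\}_{m=1}^M$ on $\sys{AK}'$, whose outcome Alice sends to Bob;
\item channels $\Phi^{(m)}$ from $\sys{K}$ to $\sys{B}$, of which Bob applies the one named by the message.
\end{itemize}
For a state $\rho_{\sys{A}'}$ on a copy $\sys{A}'$ of $\sys{A}$, consider the input $\sum_i\sqrt{\rho_{\sys{A}'}}\ket{i}_{\sys{A}'}\otimes\ket{i}_{\sys{A}}$.
Let $\rho_{\sys{A'B}}$ and $\widetilde\rho_{\sys{A'B}}$ be the outputs of $\N$ and of the protocol on this input.
The protocol \emph{simulates $\N$ with fidelity at least $1-\epsilon^2$} if
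\begin{equation*}
F(\rho_{\sys{A'B}},\widetilde\rho_{\sys{A'B}})\geq 1-\epsilon^2\quad\text{for every }\rho_{\sys{A}'},
\qquad\text{where } F(\rho,\sigma)\defeq\norm{\sqrt\rho\sqrt\sigma}_1^2 .
\end{equation*}
We write $M^\star_\epsilon(\N)$ for the least alphabet size of such a protocol.

Let $V:\sys{A}\to\sys{BE}$ be a Stinespring isometry, so that $\N(\rho)=\tr_{\sys{E}}V\rho V^\dagger$, and let $\N^c(\rho)\defeq\tr_{\sys{B}}V\rho V^\dagger$.
A pure input on $\sys{A'A}$ gives a pure state on $\sys{A'BE}$, so the entanglement-assisted capacity is
\begin{equation*}
\CE(\N)\defeq\max_{\rho_{\sys{A}'}}I(\sys{A}':\sys{B})_{\rho_{\sys{A'B}}}=\max_{\rho}g(\rho),
\qquad g(\rho)\defeq H(\rho)+H(\N(\rho))-H(\N^c(\rho)),
\end{equation*}
where $\rho$ runs over the states on $\sys{A}$ and $H$ is the von Neumann entropy.

Now let $\sigma=\sum_j\sigma_j\ket{j}\bra{j}$ be a positive definite state on $\sys{B}$, with purification $\ket{\sigma}\defeq\sum_j\sqrt{\sigma_j}\ket{j}_{\sys{B}'}\ket{j}_{\sys{B}}$.
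For any linear map $W:\sys{A}\to\sys{BE}$, define $T_W:\sys{AB}'\to\sys{E}$ by $T_W\ket{\psi}\ket{j}\defeq\sigma_j^{-1/2}\bra{j}_{\sys{B}}W\ket{\psi}$.
Then
\begin{equation}\label{eq:remote}
(T_W\otimes I_{\sys{B}})\ket{\psi}_{\sys{A}}\ket{\sigma}_{\sys{B'B}}=W\ket{\psi}.
\end{equation}
Thus $W$ is produced by an operator acting on Alice's side alone, though this operator may be large.
We measure its size by
\begin{equation}\label{eq:norm}
\norm{W}_\sigma\defeq\norm{T_W}=\norm{T_WT_W^\dagger}^{1/2}
=\bigl\lVert\tr_{\sys{B}}\bigl[\sigma^{-1/2}WW^\dagger\sigma^{-1/2}\bigr]\bigr\rVert^{1/2}.
\end{equation}
Since $T_W$ is linear in $W$, this quantity obeys the triangle inequality.

\section{Quantum Channel Simulation via a Square-Root Measurement}\label{sec:oneshot}
We first show that if $W$ is close to $V$, then an alphabet somewhat larger than $\norm{W}_\sigma^2$ suffices.
The parties share one entangled pair for each message, as in port-based teleportation~\cite{IH}, convex splitting~\cite{ADJ} and~\cite{OFB}.
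The operator $L$ below is the one used in~\cite[Lemma~3]{BC}.
We take its polar decomposition, and do not need the assumptions made there that $W$ is a contraction and $V^\dagger W$ is a scalar.

\begin{proposition}\label{prop:ach}
Let $\sigma$ be a positive definite state on $\sys{B}$, and let $W:\sys{A}\to\sys{BE}$ satisfy $\norm{W-V}\leq\eta\leq1$.
For every integer $M\geq1$, some protocol with alphabet size $M$ simulates $\N$ with fidelity at least $1-\Delta^2$, where
\begin{equation*}
\Delta\defeq4\eta+(1+\eta)\frac{\norm{W}_\sigma}{\sqrt M}.
\end{equation*}
\end{proposition}
\begin{proof}
Enlarging $\sys{E}$ changes neither norm, so assume $\dim\sys{E}\geq\dim\sys{A}\cdot\dim\sys{B}$.
The parties share $\ket{\sigma}^{\otimes M}$ on $\sys{K}'=\sys{B}'_1\cdots\sys{B}'_M$ and $\sys{K}=\sys{B}_1\cdots\sys{B}_M$.
Let $T_m:\sys{AK}'\to\sys{E}\otimes(\sys{B}')^{\otimes(M-1)}$ apply $T_W$ to $\sys{AB}'_m$ and keep the other systems in order.
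Put
\begin{equation*}
L\defeq\frac1{\sqrt M}\sum_{m=1}^M\ket{m}\otimes T_m,\qquad
S\defeq L^\dagger L=\frac1M\sum_{m=1}^MX_m,\qquad X_m\defeq T_m^\dagger T_m .
\end{equation*}
The codomain of $L$ is at least as large as its domain, so $L=U\sqrt S$ for an isometry $U$.
Alice measures $E_m\defeq U^\dagger(\ket{m}\bra{m}\otimes I)U$, and Bob outputs $\sys{B}_m$.

Let $\iota$ be the isometry $\ket{\psi}\mapsto\ket{\psi}\ket{\sigma}^{\otimes M}$.
Let $\Gamma$ be the unitary that, controlled on $\ket{m}$, moves $\sys{B}_m$ to the output position and keeps Bob's other systems in order.
Then $\Gamma U\iota$ is a Stinespring isometry of the simulated channel.
With $L$ in place of $U$, identity~\eqref{eq:remote} gives exactly
\begin{equation}\label{eq:exact}
\Gamma L\iota=W\otimes\ket{\chi},\qquad\ket{\chi}\defeq\frac1{\sqrt M}\sum_{m=1}^M\ket{m}\otimes\ket{\sigma}^{\otimes(M-1)}.
\end{equation}

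We compare $U$ with $L$ by computing the variance of the average $S$.
Let $G\defeq W^\dagger W$.
By~\eqref{eq:remote}, $\iota^\dagger X_m\iota=G$, and hence $\iota^\dagger X_m^2\iota\leq\norm{W}_\sigma^2\,G$.
For $k\neq m$, the operators $X_k$ and $X_m$ involve different pairs.
Taking the expectation over each pair separately gives $\iota^\dagger X_kX_m\iota=G^2$.
Since $(U-L)^\dagger(U-L)=(I-\sqrt S)^2\leq(I-S)^2$, we get
\begin{equation*}
\iota^\dagger(U-L)^\dagger(U-L)\iota
\leq I-2G+\frac{M-1}{M}G^2+\frac{\norm{W}_\sigma^2}{M}G
\leq(I-G)^2+\frac{\norm{W}_\sigma^2}{M}G .
\end{equation*}
Here $\norm{I-G}\leq2\eta+\eta^2\leq3\eta$ and $\norm{G}\leq(1+\eta)^2$, so $\norm{(U-L)\iota}\leq\Delta-\eta$.
Together with~\eqref{eq:exact}, this gives
\begin{equation*}
\bigl\lVert\Gamma U\iota-V\otimes\ket{\chi}\bigr\rVert\leq\Delta .
\end{equation*}
On any pure input on $\sys{A'A}$, these two isometries therefore produce unit vectors $u,v$ with $1-\lvert\langle u,v\rangle\rvert^2\leq\norm{u-v}^2\leq\Delta^2$.
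Discarding all systems but $\sys{A'B}$ cannot lower the fidelity.
\end{proof}

The converse rests on a well-known operator inequality (see, \textit{e.g.},~\cite{DW} and~\cite[Lemma~4.3]{LLL}).

\begin{proposition}\label{prop:conv}
For every protocol with alphabet size $M$, there is an operator $\Omega\geq0$ on $\sys{B}$ with $\tr\Omega=M$ such that $\widetilde\rho_{\sys{A'B}}\leq\rho_{\sys{A}'}\otimes\Omega$ for all $\rho_{\sys{A}'}$.
\end{proposition}
\begin{proof}
Let $\omega^{(m)}_{\sys{A'K}}\geq0$ be the unnormalized state belonging to Alice's outcome $m$.
These operators sum to $\rho_{\sys{A}'}\otimes\varphi_{\sys{K}}$, so each is at most $\rho_{\sys{A}'}\otimes\varphi_{\sys{K}}$.
Applying $\Phi^{(m)}$ and summing over $m$ proves the claim with $\Omega\defeq\sum_m\Phi^{(m)}(\varphi_{\sys{K}})$.
\end{proof}

\section{First-Order Asymptotics}\label{sec:first}
We now fix $\epsilon\in(0,1)$ and apply the two propositions to $\N^{\otimes n}$, beginning with achievability.
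For this direction, we shrink $\sys{B}$ and $\sys{E}$ to the supports of $\N(I)$ and $\N^c(I)$, whose tensor product contains the range of $V$.
This leaves $\CE(\N)$ unchanged, and Bob can embed his output back into the original space.
Both $\N$ and $\N^c$ then map positive definite states to positive definite states.

\begin{lemma}\label{lem:tilt}
For every $r>\CE(\N)$, there are a positive definite state $\rho$ on $\sys{A}$ and a number $s>0$ such that, with $\sigma\defeq\N(\rho)$ and $\tau\defeq\N^c(\rho)$,
\begin{equation*}
V_s\defeq(\sigma^{-s/2}\otimes\tau^{s/2})\,V\rho^{-s/2}\qquad\text{satisfies}\qquad\norm{V_s}^2\leq e^{sr}.
\end{equation*}
\end{lemma}
\begin{proof}
Choose $\mu>0$ with $\CE(\N)+\mu\dim\sys{A}<r$.
As $g$ is bounded, the function $g(\rho)+\mu\log\det\rho$ tends to $-\infty$ near singular states.
It therefore attains its maximum over states at some $\rho>0$.
Its derivative there in a traceless Hermitian direction $D$ is $\tr[D(\Lambda+\mu\rho^{-1})]$, where
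\begin{equation*}
\Lambda\defeq-\log\rho+V^\dagger(-\log\sigma\otimes I_{\sys{E}}+I_{\sys{B}}\otimes\log\tau)V .
\end{equation*}
All these derivatives vanish, so $\Lambda+\mu\rho^{-1}=\lambda I$ for a real number $\lambda$.
In particular, $\Lambda\leq\lambda I$.
Multiplying the identity by $\rho$ and taking the trace gives $\lambda=g(\rho)+\mu\dim\sys{A}<r$.
Finally, as $s\to0$,
\begin{equation*}
V_s^\dagger V_s=\rho^{-s/2}V^\dagger(\sigma^{-s}\otimes\tau^{s})V\rho^{-s/2}=I+s\Lambda+O(s^2).
\end{equation*}
Hence $\norm{V_s}^2\leq1+s\lambda+O(s^2)\leq e^{sr}$ for all small enough $s>0$.
\end{proof}

The same $\rho$ and $s$ serve for every blocklength.

\begin{lemma}\label{lem:cut}
Let $r,\rho,\sigma,\tau,s$ be as in Lemma~\ref{lem:tilt}, and put $p_n\defeq(n+1)^{\dim\sys{A}+\dim\sys{B}+\dim\sys{E}}$.
For all $\delta>0$ and $n\geq1$, there is a linear map $W:\sys{A}^n\to\sys{B}^n\sys{E}^n$ with
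\begin{equation*}
\norm{W-V^{\otimes n}}\leq p_n\,e^{-ns\delta/2}\qquad\text{and}\qquad\norm{W}_{\sigma^{\otimes n}}\leq p_n\,e^{n(r+\delta)/2}.
\end{equation*}
\end{lemma}
\begin{proof}
Write the spectral decompositions $\rho^{\otimes n}=\sum_aaP_a$, $\sigma^{\otimes n}=\sum_bbQ_b$ and $\tau^{\otimes n}=\sum_ccR_c$, each over distinct eigenvalues.
An eigenvalue of a tensor power depends only on how often each single-copy eigenvalue occurs in it.
So there are at most $p_n$ terms in
\begin{equation*}
V^{\otimes n}=\sum_{a,b,c}V_{abc},\qquad V_{abc}\defeq(Q_b\otimes R_c)V^{\otimes n}P_a .
\end{equation*}
We bound each block in two ways.
First, $(Q_b\otimes R_c)V_s^{\otimes n}P_a=\bigl(\frac{c}{ab}\bigr)^{s/2}V_{abc}$ and $\norm{V_s^{\otimes n}}=\norm{V_s}^n\leq e^{nsr/2}$, so
\begin{equation}\label{eq:small}
\norm{V_{abc}}\leq\Bigl(e^{nr}\,\frac{ab}{c}\Bigr)^{s/2}.
\end{equation}
Second, $P_a\leq\rho^{\otimes n}/a$, and $\tr_{\sys{B}^n}[Q_bYQ_b]\leq\tr_{\sys{B}^n}Y$ for every $Y\geq0$.
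Thus~\eqref{eq:norm} gives
\begin{equation}\label{eq:cheap}
\norm{V_{abc}}_{\sigma^{\otimes n}}^2
=\frac1b\Bigl\lVert R_c\tr_{\sys{B}^n}\bigl[Q_bV^{\otimes n}P_a(V^{\otimes n})^\dagger Q_b\bigr]R_c\Bigr\rVert
\leq\frac1{ab}\norm{R_c\,\tau^{\otimes n}R_c}=\frac{c}{ab}.
\end{equation}
Let $W$ be the sum of the blocks with $c/(ab)\leq e^{n(r+\delta)}$.
Both claims follow from the triangle inequality, using~\eqref{eq:small} for the omitted blocks and~\eqref{eq:cheap} for the retained ones.
\end{proof}

Apply Proposition~\ref{prop:ach} to $\N^{\otimes n}$ with this $W$, the state $\sigma^{\otimes n}$ and $M=\lceil e^{n(r+2\delta)}\rceil$.
For large $n$ we have $\eta\defeq p_ne^{-ns\delta/2}\leq1$, and
\begin{equation*}
\Delta\leq4p_ne^{-ns\delta/2}+2p_ne^{-n\delta/2}\longrightarrow0,
\end{equation*}
because $p_n$ is a polynomial in $n$.
So $\Delta\leq\epsilon$ for all large $n$.
As $r>\CE(\N)$ and $\delta>0$ were arbitrary,
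\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac1n\log M_\epsilon^\star(\N^{\otimes n})\leq\CE(\N).
\end{equation}

For the converse we use the usual test built from three typical projectors (\textit{cf.}~\cite{HDW}).
Let $\rho_{\sys{A}'}$ attain $\CE(\N)$, and fix $\delta>0$.
For $\sys{X}\in\{\sys{A}',\sys{B},\sys{A'B}\}$, let $\rho_{\sys{X}}$ be the corresponding marginal of $\rho_{\sys{A'B}}$ and $H(\sys{X})$ its entropy.
Let $\Pi_{\sys{X}}$ be the spectral projector of $\rho_{\sys{X}}^{\otimes n}$ for the interval $[e^{-n(H(\sys{X})+\delta)},e^{-n(H(\sys{X})-\delta)}]$, and define
\begin{equation*}
Z\defeq(\Pi_{\sys{A}'}\otimes\Pi_{\sys{B}})\,\Pi_{\sys{A'B}}\,(\Pi_{\sys{A}'}\otimes\Pi_{\sys{B}}),\qquad 0\leq Z\leq I .
\end{equation*}
If the vector $\Psi$ purifies $\rho_{\sys{A'B}}^{\otimes n}$, the triangle inequality and the weak law of large numbers give
\begin{equation*}
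\norm{\Psi-\Pi_{\sys{A'B}}\Pi_{\sys{A}'}\Pi_{\sys{B}}\Psi}\leq\sum_{\sys{X}}\norm{\Psi-\Pi_{\sys{X}}\Psi}\longrightarrow0,
\qquad\text{so}\qquad\tr[Z\rho_{\sys{A'B}}^{\otimes n}]\longrightarrow1 .
\end{equation*}
Take a protocol that simulates $\N^{\otimes n}$ with fidelity at least $1-\epsilon^2$ and alphabet size $M=M_\epsilon^\star(\N^{\otimes n})$.
Let $\widetilde\rho$ be its output for $\rho_{\sys{A}'}^{\otimes n}$.
By Proposition~\ref{prop:conv} and the eigenvalue bounds for $\sys{A}'$, $\sys{A'B}$ and $\sys{B}$, in that order,
\begin{align*}
\tr[Z\widetilde\rho\,]\leq\tr[Z(\rho_{\sys{A}'}^{\otimes n}\otimes\Omega)]
&\leq e^{-n(H(\sys{A}')-\delta)}\tr[\Pi_{\sys{A'B}}(I\otimes\Pi_{\sys{B}}\Omega\Pi_{\sys{B}})]\\
&\leq e^{-n(H(\sys{A}')-H(\sys{A'B})-2\delta)}\tr[\rho_{\sys{B}}^{\otimes n}\,\Pi_{\sys{B}}\Omega\Pi_{\sys{B}}]\\
&\leq Me^{-n(\CE(\N)-3\delta)}.
\end{align*}
The measurement $\{Z,I-Z\}$ cannot lower the fidelity, so
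\begin{equation*}
\sqrt{1-\epsilon^2}\leq\sqrt{\tr[Z\widetilde\rho\,]}+\sqrt{1-\tr[Z\rho_{\sys{A'B}}^{\otimes n}]}
\leq\sqrt{Me^{-n(\CE(\N)-3\delta)}}+o(1).
\end{equation*}
The left side is a positive constant, and $\delta>0$ was arbitrary.
Therefore
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\frac1n\log M_\epsilon^\star(\N^{\otimes n})\geq\CE(\N).
\end{equation}

Together, \eqref{eq:upper} and~\eqref{eq:lower} prove the quantum reverse Shannon theorem in the form stated in~\cite[Theorem~5]{CJT}.

\begin{theorem}\label{thm:main}
For every channel $\N$ between finite-dimensional quantum systems and every $\epsilon\in(0,1)$,
\begin{equation*}
\lim_{n\to\infty}\frac1n\log M_\epsilon^\star(\N^{\otimes n})=\CE(\N).
\end{equation*}
\end{theorem}

\appendices
\section{The One-Shot Bounds of Cao, Jain and Tomamichel}
Section~\ref{sec:oneshot} also yields~\cite[Propositions~3 and~4]{CJT}, with the same constants.
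Here, and only here, we borrow the minimax idea of that paper.

For a state $\rho_{\sys{A}'}$, let $t_\epsilon(\rho_{\sys{A}'})$ be the least $t$ for which there are states $\hat\rho_{\sys{A'B}}$ and $\sigma_{\sys{B}}$ with
\begin{equation*}
\hat\rho_{\sys{A}'}=\rho_{\sys{A}'},\qquad F(\hat\rho_{\sys{A'B}},\rho_{\sys{A'B}})\geq1-\epsilon^2,\qquad\hat\rho_{\sys{A'B}}\leq t\,\rho_{\sys{A}'}\otimes\sigma_{\sys{B}} .
\end{equation*}
The minimum exists by compactness.
The partially smoothed quantity in~\cite{CJT} is $\Theta_\epsilon\defeq\sup_{\rho_{\sys{A}'}}\log t_\epsilon(\rho_{\sys{A}'})$.

\begin{proposition}
Let $0<\delta<\epsilon<1$.
For a protocol with alphabet size $M$ simulating $\N$ with fidelity at least $1-\epsilon^2$ to exist, it is necessary that $\log M\geq\Theta_\epsilon$ and sufficient that $\log M\geq\Theta_{\epsilon-\delta}-\log\delta^2$.
\end{proposition}
\begin{proof}
Necessity follows from Proposition~\ref{prop:conv}, with $\hat\rho_{\sys{A'B}}=\widetilde\rho_{\sys{A'B}}$ and $\sigma=\Omega/M$.

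For sufficiency, let $\mathfrak{K}$ be the compact convex set of channels $\N'$ whose unnormalized Choi operator satisfies $J'\leq M\delta^2\,I\otimes\sigma$ for some state $\sigma$.
Let $f(\N',\rho)$ be the square root of the fidelity between the outputs of $\N$ and $\N'$ for $\rho=\rho_{\sys{A}'}$.
If $\rho>0$ and $\hat\rho$ attains $t_{\epsilon-\delta}(\rho)\leq M\delta^2$, then $\rho^{-1/2}\hat\rho\,\rho^{-1/2}$ is the Choi operator of a channel in $\mathfrak{K}$ with output $\hat\rho$.
Hence
\begin{equation*}
\max_{\N'\in\mathfrak{K}}f(\N',\rho)\geq\sqrt{1-(\epsilon-\delta)^2}
\end{equation*}
for $\rho>0$, and by continuity for all $\rho$.

The function $f$ is concave in $\N'$, by the concavity of $\sqrt F$.
If $V$ and $V'$ dilate $\N$ and $\N'$ with a common environment, Uhlmann's theorem gives $f(\N',\rho)=\max_U\operatorname{Re}\tr[\rho^{\mathsf T}V^\dagger(I_{\sys{B}}\otimes U)V']$, with $U$ unitary.
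So $f$ is convex in $\rho$.
For a continuous concave-convex function on a product of compact convex sets, the maximum and minimum may be interchanged~\cite{Sion}.
Thus a single $\N'\in\mathfrak{K}$ is within purified distance $\sqrt{1-F}\leq\epsilon-\delta$ of $\N$ on every input.

Restrict the output space of $\N'$ to the support of its $\sigma$.
The vector $\sum_i\ket{i}_{\sys{A}'}\otimes\sigma^{-1/2}V'\ket{i}$ has marginals of equal norm on $\sys{E}$ and on $\sys{A'B}$.
By~\eqref{eq:norm}, this means $\norm{V'}_\sigma^2=\norm{\sigma^{-1/2}J'\sigma^{-1/2}}\leq M\delta^2$.
Proposition~\ref{prop:ach}, applied to $\N'$ with $W=V'$ and $\eta=0$, gives a protocol within purified distance $\delta$ of $\N'$ on every input.
The triangle inequality for the purified distance completes the proof.
\end{proof}
\end{document}
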